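# Sharp Minimax Constants for Stochastic Tracking of Drifting Affine Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Khodadadian (2026) bounds the error of constant-stepsize stochastic approximation for drifting affine contractions with gap $\kappa$. Scalar lower bounds match this guarantee up to a large constant, over a restricted range of drift. We determine how much of the remaining gap an algorithm can recover, uniformly in the dimension, when each map is evaluated at the current estimate. For uncorrelated noise, no nonlinear or randomized learner improves the optimized bound by a fraction larger than $3\kappa$, at any drift level. Above an explicit drift threshold, the bound equals the long-run minimax error. For slow drift, a fraction $\kappa/24$ can be saved, so the largest possible improvement has order $\kappa$. Temporal correlation changes the answer. As the covariance factor grows, the optimal slow-drift constant tends to $(12/\pi^2)^{1/3}$, compared with $(27/16)^{1/3}$ for constant stepsizes.

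## 1 Introduction

A learner following a moving fixed point has many ways to use its history. It can add momentum, reweight past responses, estimate the linear part of the map, or perturb its iterates to gain information. Constant-stepsize stochastic approximation (SA) does none of these, and we ask how much accuracy it loses as a result.

Khodadadian (2026) proves an explicit tracking bound for this method. For independent noise, the tuned upper bound has a constant below $2$, while the accompanying lower bound has constant $1/4096$. The comparison stops once the balancing stepsize exceeds one.

A sharper analysis of the same scalar examples cannot close this gap. Their linear part is known, so every response is a direct observation of the target, and exponential averaging is then a suboptimal filter. The situation differs when the linear part is unknown. An estimate is also the next query, so changing it changes the later data. We construct maps on which this interaction removes almost the entire advantage of better filters, and all of it when the drift is fast.

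**Our contributions.**

1. **A lower bound with the sharp constant.** For uncorrelated noise, the minimax error is at least $1-3\kappa$ times the optimized constant-stepsize bound. The two are equal above an explicit threshold, for every $\kappa\in(0,1)$ (Theorem 1).
2. **The size of the remaining improvement.** The bound can be strictly improved whenever its best stepsize is below one. For slow drift, the relative saving is at least $\kappa/24$ (Theorem 2).
3. **The effect of correlation.** With strongly correlated noise, random perturbations save about $10.35\%$ in the slow-drift limit, and no learner saves more (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state and discuss the results. All proofs are in the appendix.

## 2 Related work

**Tracking lower bounds.** Khodadadian (2026) is the closest work. Its drift term comes from Hadiji, Sachs and Guzmán (2026), who show that a particular contractive algorithm attains that term. Madden, Becker and Dall'Anese (2021) prove a noiseless lower bound for span-restricted gradient methods, using a target that moves along a coordinate chain. We use such a chain in Appendix B.3. For noisy optimization, Sahu, Hogan and Wells (2026) study the limits of momentum, and Sarkar, Mandal and Wells (2026) obtain the squared-variation minimax rate up to constants. Park and Ryu (2022) find the exact complexity of the static, noiseless fixed-point problem.

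**Sequence estimation.** Golubev and Pinsker (1983, 1985) develop exact minimax extrapolation and filtering for directly observed sequences. The spectral calculation giving $(12/\pi^2)^{1/3}$ belongs to that theory. We include a proof, but claim no novelty for this constant under direct observations.

**Proof techniques.** Random rotations are a standard way to extend span lower bounds to randomized algorithms (Woodworth and Srebro, 2016). Our Lemma 5 is an algebraic analogue of the van Trees inequality (Gill and Levit, 1995). Keskin and Zeevi (2014) use that inequality to relate information to the cost of experimentation. Our last algorithm combines iterate averaging (Polyak and Juditsky, 1992) with sign perturbations (Spall, 1992). The main new ingredient is the instance in Appendix B, on which the information in a query can be balanced against its cost without losing a constant factor.

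## 3 Problem formulation

Fix $\kappa\in(0,1)$, $\sigma>0$, $\tau\ge1$ and $w>0$. Write $\rho=1-\kappa$ and $\nu=\sigma/\kappa$. An instance in Euclidean $\mathbb R^d$ has deterministic maps

$$
F_t(x)=\theta_t+M_t(x-\theta_t),\qquad \|M_t\|_{\rm op}\le\rho,
$$

whose fixed points satisfy

$$
\theta_1=0,\qquad \sum_{t<T}\|\theta_{t+1}-\theta_t\|^2\le wT.
$$

**Observations.** At round $t$, the learner chooses $x_t$ as a measurable function of its past responses and private randomness. It then receives $y_t=F_t(x_t)+\xi_t$. It knows $\kappa,\sigma,\tau,w,T$ and $d$.

**Noise assumptions.** The noise process does not depend on the queries and is independent of the learner's randomness. It satisfies $\mathbb E\xi_t=0$, $\mathbb E\|\xi_t\|^2\le\sigma^2$, and

$$
\mathbb E\Big\|\sum_t C_t\xi_t\Big\|^2\le\tau\sigma^2\sum_t\|C_t\|_{\rm op}^2 \tag{1}
$$

for all deterministic matrices $C_t$. Uncorrelated noise satisfies (1) with $\tau=1$.

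**Tracking objective.** Let $\mathcal E_T=\sum_{t\le T}\mathbb E\|x_t-\theta_t\|^2$. The best dimension-free long-run guarantee is

$$
\mathcal R_\tau(w)=\sup_d\ \limsup_{T\to\infty}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\frac{\mathcal E_T}{T}.
$$

Define $\mathcal R_\tau^{\rm free}(w)$ in the same way, but let the learner place its one query per round anywhere, at no cost. Clearly $\mathcal R_\tau^{\rm free}\le\mathcal R_\tau$.

Theorem 1 of Khodadadian (2026) concerns the update $x_{t+1}=(1-\eta)x_t+\eta y_t$ with $\eta\in(0,1]$. For $x_1=0$ and $a=\eta\kappa$, it gives $\mathcal E_T/T\le\tau\nu^2a/(2-a)+w/a^2$. Hence

$$
\mathcal R_\tau(w)\le B_\tau(w):=\min_{0<a\le\kappa}\left\{\frac{\tau\nu^2a}{2-a}+\frac w{a^2}\right\}. \tag{2}
$$

As $w\to0$, we have $B_\tau(w)\sim(27/16)^{1/3}(\tau\nu^2)^{2/3}w^{1/3}$.

## 4 Main results

### 4.1 A sharp lower bound

Define

$$
w_\star=\kappa\sigma^2\,\frac{1+\rho^2}{\rho(1+\rho)^3}.
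$$

**Theorem 1 (Optimality of constant stepsizes).** *For every $w>0$,*

$$
\boxed{(1-3\kappa)\,B_1(w)\le\mathcal R_1(w)\le B_1(w).}
$$

*For every $\kappa\in(0,1)$ and $w\ge w_\star$,*

$$
\boxed{\mathcal R_1(w)=B_1(w)=\frac{\sigma^2}{\kappa(2-\kappa)}+\frac w{\kappa^2}.}
$$

*The lower bounds hold with independent $\mathcal N(0,\sigma^2I/d)$ noise and with $\|\theta_{t+1}-\theta_t\|^2\le w$ in every round.*

When $\kappa\le1/3$, we have $w_\star<\kappa\sigma^2/2$. The exact formula then covers the whole range in which the balancing stepsize of Khodadadian (2026) exceeds one. In that range, simply setting $x_{t+1}=y_t$ is minimax optimal.

In the proof, the target is a front traveling through a discrete Sobolev space. The linear part is $\rho$ times an isometry, tuned to the speed of the front. A random rotation hides this structure from the learner. A query away from the target can reveal extra information, but the squared increments that measure this information also appear in the query's error, and the two contributions cancel.

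### 4.2 The remaining improvement

**Theorem 2 (Improvement below the threshold).** *If $0<w<w_0:=\kappa\sigma^2/(1+\rho)^2$, then $\mathcal R_1(w)<B_1(w)$. Moreover,*

$$
\limsup_{w\to0}\frac{\mathcal R_1(w)}{B_1(w)}\le1-\frac\kappa{24}.
$$

Since $w_\star/w_0=1+\kappa/(\rho(1+\rho))$, the threshold in Theorem 1 is asymptotically sharp as $\kappa\to0$. The two theorems also give

$$
\frac\kappa{24}\le\sup_{w>0}\left(1-\frac{\mathcal R_1(w)}{B_1(w)}\right)\le3\kappa.
$$

### 4.3 The effect of temporal correlation

Let $c_\star=(12/\pi^2)^{1/3}$.

**Theorem 3 (Strongly correlated noise).** *There is a universal constant $C$ such that, for all $\kappa,\sigma,\tau$,*

$$
c_\star\le\liminf_{w\to0}\frac{\mathcal R_\tau(w)}{(\tau\nu^2)^{2/3}w^{1/3}}
\le\limsup_{w\to0}\frac{\mathcal R_\tau(w)}{(\tau\nu^2)^{2/3}w^{1/3}}\le c_\star+C\tau^{-1/3}.
$$

*With $\mathcal R_\tau^{\rm free}$ in place of $\mathcal R_\tau$, the limit equals $c_\star$ for every $\tau\ge1$.*

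The ratio of $c_\star$ to $(27/16)^{1/3}$ is $(8/(3\pi))^{2/3}\approx0.8965$. The saving arises because random signs decorrelate the noise. The learner can therefore probe the linear part at noise level $\sigma^2$, while estimation of the target faces the larger level $\tau\sigma^2$. For large $\tau$, probing is almost free.

## 5 Discussion and comparison with prior work

The scalar lower bounds of Khodadadian (2026) permit arbitrary query locations. Theorem 3 shows that no bound of that kind can reach the constant in (2) for slow drift. Theorem 1 reaches it as $\kappa\to0$ by using the fact that each query is scored. In particular, for $\tau=1$, $\kappa\le1/30$ and small $w$, scored queries give a strictly larger minimax error than free queries.

The difficulty does not require rapidly changing matrices. The hard matrix stays fixed over long blocks, and it can stay fixed throughout if $d$ may depend on $T$.

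Our results concern dimension-free guarantees. They do not determine the constants in a prescribed small dimension, for symmetric matrices, or for Bellman operators. The exact value for fixed $\kappa$ and $w<w_\star$, and for intermediate $\tau$, also remains open.

## Appendix roadmap

Appendix A reduces arbitrary learners to scalar recursions and separates their cost across rounds. Appendices B, C and D prove Theorems 1, 2 and 3. Integrals without limits are over the unit circle $z=e^{i\omega}$, with measure $d\omega/2\pi$. For a power series, $\|\cdot\|_2^2$ is the sum of its squared coefficients.

## A Preliminary lemmas

A *template* consists of a real Hilbert space $V$, an operator $M$ with $\|M\|_{\rm op}\le\rho$, and vectors $\theta_1=0,\theta_2,\dots,\theta_n$. Set $G=(M-\rho I)/\kappa$. Given real numbers $K=(K_{ts})_{s<t\le n}$, define recursively

$$
v_t=\sum_{s<t}K_{ts}b_s,\qquad e_t=v_t-\theta_t,\qquad b_t=\theta_t+Ge_t. \tag{3}
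$$

The cost of $K$ and the value of the template are

$$
J(K)=\sum_t\|e_t\|^2+\nu^2\sum_{s<t}K_{ts}^2,\qquad \mathcal V_n=\inf_KJ(K).
$$

**Lemma 4 (Reduction to scalar coefficients).** *If $\sum_{t<n}\|\theta_{t+1}-\theta_t\|^2\le wn$, then $\mathcal R_1(w)\ge\mathcal V_n/n$. The hard instances have independent $\mathcal N(0,\sigma^2I/d)$ noise, and their target increments are no longer than the longest increment of the template. If $M=\rho I$, all their matrices equal $\rho I$.*

*Proof.* **Finite dimension.** By induction, $e_t$ lies in the span of the vectors $M^k\theta_s$ with $k<t$ and $s\le n$. Compressing $M$ to the span of those with $k\le n$ therefore leaves $J$ unchanged. We may thus regard $V$ as a subspace of $\mathbb R^d$ whose dimension does not depend on $d$. Let $\Pi$ be the orthogonal projection onto $V$, and extend $M$ by $\rho I$ on $V^\perp$.

**A random rotation.** Draw independent $\xi_t\sim\mathcal N(0,\sigma^2I/d)$ and an independent Haar orthogonal matrix $O$. Present the instance with targets $O\theta_t$, matrix $OMO^\top$ and noise $O\xi_t$. Given $O$, this noise has the required law. By conditioning on private randomness, we may assume that the learner is deterministic.

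Write its queries and responses as $Ox_t$ and $Oy_t$. Then

$$
z_t:=\frac{y_t-\rho x_t}{\kappa}=\tilde b_t+\frac{\xi_t}{\kappa},\qquad
\tilde b_t=\theta_t+G(\Pi x_t-\theta_t)\in V.
$$

As a function of the learner's history before round $t$, choose a unit vector $Q_t$ orthogonal to $\{Oz_s,Q_s:s<t\}$ such that these vectors, together with $Q_t$, span a space containing $Ox_t$. Put $q_t=O^\top Q_t$. The $q_t$ are orthonormal, and for some random coefficients,

$$
x_t=\sum_{s<t}K_{ts}z_s+\sum_{s\le t}\alpha_{ts}q_s. \tag{4}
$$

Condition on $\xi_1,\dots,\xi_n$. The interaction reveals $O$ through the successive evaluations $O^\top Q_1,Oz_1,O^\top Q_2,Oz_2,\dots$. Each argument is determined by the earlier outcomes. By induction and Haar invariance, $O$ remains uniform among the orthogonal maps consistent with the outcomes so far. Thus $q_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2n$. For any vector $u$ determined by the noise,

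$$
\mathbb E[\langle q_t,u\rangle^2\mid\xi]\le\frac{\|u\|^2}{d-2n}.
$$

Fix a small $\delta>0$ and write $\zeta_t=\xi_t/\sigma$. The last bound and Gaussian second moments show that

$$
\|\Pi q_t\|,\quad\|\Pi\zeta_t\|,\quad|\langle q_t,\zeta_s\rangle|,\quad
|\langle\zeta_t,\zeta_s\rangle-\mathbf 1_{s=t}|\ \le\ \delta\qquad(s,t\le n) \tag{5}
$$

with probability tending to one as $d\to\infty$, uniformly over learners.

**The realized cost.** We claim that (5) implies $\sum_t\|x_t-\theta_t\|^2\ge\mathcal V_n-O(\delta)$. Here implicit constants depend only on the template, $\kappa$ and $\sigma$. We may assume that the realized cost is at most $\mathcal V_n$. Then all $x_t$ and $\tilde b_t$ are $O(1)$.

The vectors $(I-\Pi)\zeta_s$ and $(I-\Pi)q_s$ have joint Gram matrix $I+O(\delta)$. Applying $I-\Pi$ to (4) gives

$$
\|(I-\Pi)x_t\|^2=(1+O(\delta))\Big(\nu^2\sum_{s<t}K_{ts}^2+\sum_{s\le t}\alpha_{ts}^2\Big).
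$$

In particular, all coefficients are $O(1)$. Applying $\Pi$ to (4) now gives $\Pi x_t=\sum_{s<t}K_{ts}\tilde b_s+O(\delta)$. By induction, $\Pi x_t=v_t+O(\delta)$, where $v_t$ solves (3) with the realized coefficients. Adding the two orthogonal parts of the error gives at least $J(K)-O(\delta)$, which proves the claim.

Consequently, for each $\epsilon>0$ and all large $d$, every learner has expected cost at least $\mathcal V_n-\epsilon$ over these $n$ rounds.

**Long horizons.** Concatenate $\lfloor T/n\rfloor$ independent copies. Translate each to start at the final target of the preceding copy, and keep the map fixed in any remaining rounds. The variation budget is respected. Conditional on all earlier blocks, the one-block bound applies to the next block. Some deterministic choice of rotations therefore gives $\mathcal E_T\ge\lfloor T/n\rfloor(\mathcal V_n-\epsilon)$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

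**Lemma 5 (Separation across rounds).** *For any linear functionals $\lambda_1,\dots,\lambda_n$ on $V$,*

$$
\mathcal V_n\ge\sum_{s=1}^n\ \inf_{e\in V}\Big\{\|e\|^2+2\lambda_s(\theta_s+e)-\nu^{-2}\sum_{t=s+1}^n\lambda_t(\theta_s+Ge)^2\Big\}.
$$

*Proof.* For $s<t$, we have $\nu^2K_{ts}^2\ge2K_{ts}\lambda_t(b_s)-\nu^{-2}\lambda_t(b_s)^2$. By (3), $\sum_{s<t}K_{ts}\lambda_t(b_s)=\lambda_t(\theta_t+e_t)$ for each $t$. Substitute these relations into $J(K)$ and minimize separately over each $e_s$. ∎

## B Proof of the sharp lower bound

### B.1 The linear part

Fix $a\in(0,\kappa]$ and set

$$
r=1-a,\qquad h=\frac{\kappa-a}{2\rho a},\qquad \mu=\frac{a\nu}{\sqrt r}.
$$

Let $V=\ell^2(\mathbb Z)$ with the equivalent Hilbert norm

$$
\|f\|_V^2=\sum_j(f_{j-1}-rf_j)^2.
$$

The shift $(Lf)_j=f_{j-1}$ is an isometry. With $\nabla=I-L$, this gives $\langle f,\nabla f\rangle_V=\frac12\|\nabla f\|_V^2$. Hence

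$$
\|f+h\nabla f\|_V^2=\|f\|_V^2+h(1+h)\|\nabla f\|_V^2=\|f-(1+h)\nabla f\|_V^2. \tag{6}
$$

The operator $I+h\nabla=(1+h)I-hL$ is invertible. Define

$$
M=\rho\,\big(I-(1+h)\nabla\big)(I+h\nabla)^{-1}.
$$

By (6), $\|M\|_{\rm op}=\rho$. Since $1+2h=\kappa r/(\rho a)$,

$$
e=f+h\nabla f\quad\Longrightarrow\quad Ge=-\frac ra\nabla f. \tag{7}
$$

**Lemma 6 (Cost of one query).** *For all $c,e\in V$,*

$$
\|e\|_V^2+2\mu(c_0+e_0)-\frac{a^2}r\sum_{j\ge1}\big(c_j+(Ge)_j\big)^2\ge\Gamma(c),
$$

*where*

$$
\Gamma(c)=2\mu c_0-\frac{a^2}r\sum_{j\ge1}c_j^2-\sum_{j\ge1}(c_j-c_{j+1})^2
-\frac{(\mu+\mu ah-ac_1)^2}{a}-\frac{\mu^2h^2}{1+h}.
$$

*Proof.* Write $e=f+h\nabla f$ and $k_j=f_{j-1}-rf_j$. By (6),

$$
\|e\|_V^2=\sum_j\big[k_j^2+h(1+h)(k_j-k_{j-1})^2\big].
$$

For $j\le0$, use the identity

$$
k_j^2+h(1+h)(k_j-k_{j-1})^2=(1+h)(k_j^2-k_{j-1}^2)+\big(hk_j-(1+h)k_{j-1}\big)^2.
$$

For $j\ge1$, use

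$$
k_j^2=r(\nabla f)_j^2+a^2f_j^2+a(f_{j-1}^2-f_j^2).
$$

Telescoping and discarding nonnegative squares gives

$$
\|e\|_V^2\ge(1+h)k_0^2+af_0^2+\sum_{j\ge1}\big[r(\nabla f)_j^2+a^2f_j^2\big].
$$

Next, (7) and summation by parts give

$$
\frac{a^2}r\sum_{j\ge1}(c_j+(Ge)_j)^2
=\frac{a^2}r\sum_{j\ge1}c_j^2+2ac_1f_0-2a\sum_{j\ge1}(c_j-c_{j+1})f_j+r\sum_{j\ge1}(\nabla f)_j^2.
$$

On subtraction, the sums of $(\nabla f)_j^2$ cancel. Since $e_0=(1+ah)f_0-hk_0$, the expression in the lemma is at least

$$
\begin{aligned}
&2\mu c_0-\frac{a^2}r\sum_{j\ge1}c_j^2+\sum_{j\ge1}\big[a^2f_j^2+2a(c_j-c_{j+1})f_j\big]\\
&\qquad+\big[af_0^2+2(\mu+\mu ah-ac_1)f_0\big]+\big[(1+h)k_0^2-2\mu hk_0\big].
\end{aligned}
$$

Minimizing each bracket gives $\Gamma(c)$. ∎

### B.2 The moving target

Put $A=\mu/(1+r)^2$ and $\gamma=1-r^2=a(1+r)$. Define

$$
g_j=Ar^{|j|}\big(1+\gamma\max\{j,0\}\big),\qquad \theta_t=\sum_{i=2}^tL^ig.
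$$

For every $j$, we have $g_j-rg_{j-1}=A\gamma r^{|j|}$. Expanding the squares shows that $\|g\|_V^2=\sum_j(g_j-rg_{j-1})^2$. Every target increment therefore has squared norm

$$
w(a):=A^2\gamma(1+r^2)=\nu^2a^3\,\frac{1+r^2}{r(1+r)^3}. \tag{8}
$$

**Lemma 7 (Value of the construction).** *Let $b(a)=\nu^2a/(2-a)+w(a)/a^2$. These templates satisfy*

$$
\liminf_{n\to\infty}\frac{\mathcal V_n}n\ge b(a)-\mu^2h\left[\frac2{(1+r)^2}+ah+\frac h{1+h}\right]. \tag{9}
$$

*Proof.* In Lemma 5, let $\lambda_t$ be $\mu$ times evaluation at coordinate $t$, and note that $\mu^2/\nu^2=a^2/r$. Extending each subtracted sum to infinity only lowers the bound. Since $L$ is an isometry commuting with $G$, Lemma 6 gives

$$
\mathcal V_n\ge\sum_{s=1}^n\Gamma(L^{-s}\theta_s).
$$

For $j\ge0$, define

$$
c_j=\sum_{i\ge j}g_i=\frac Aa\,r^j(1+r+r^2+\gamma j).
$$

Then $(L^{-s}\theta_s)_j=c_j-c_{j+s-1}$, and these sequences converge to $c$ in $\ell^2(\mathbb Z_{\ge0})$. The functional $\Gamma$ depends only on the coordinates $j\ge0$ and is continuous on that space. Hence $\liminf_n\mathcal V_n/n\ge\Gamma(c)$.

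To evaluate $\Gamma(c)$, use $\mu-ac_1=A$ and

$$
\sum_{j\ge1}r^{2j}(x+\gamma j)^2=\frac{r^2}{\gamma}\big((x+1)^2+r^2\big).
$$

The terms that do not involve $h$ sum to

$$
\begin{aligned}
&\frac{A^2}\gamma\Big[2(1+r)^3(1+r+r^2)-r\big((2+r+r^2)^2+r^2\big)-r^2(4+r^2)-(1+r)\Big]\\
&\quad=\frac{A^2}\gamma\big[1+3r+6r^2+8r^3+5r^4+r^5\big]\\
&\quad=\frac{A^2}\gamma\big[r(1+r)^4+(1+r^2)(1+r)^2\big]
=\frac{\nu^2a}{2-a}+\frac{w(a)}{a^2}.
\end{aligned}
$$

The remaining terms are $-2A\mu h-\mu^2ah^2-\mu^2h^2/(1+h)$. This proves (9). ∎

### B.3 Completion

*Proof of Theorem 1.* The upper bounds follow from (2).

**Drift at most $w_\star$.** The function in (8) is continuous, tends to zero with $a$, and satisfies $w(\kappa)=w_\star$. Choose $a\in(0,\kappa]$ with $w(a)=w$.

The bound with factor $1-3\kappa$ is trivial for $\kappa>1/3$, so assume $\kappa\le1/3$. Then $r\ge2/3$ and $ah\le3\kappa/4\le1/4$. The bracket in (9) is at most $18/25+1/4+1<2$. Also,

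$$
b(a)=\frac{\mu^2}a\left(1-\frac{2r}{(1+r)^3}\right)\ge\frac{2\mu^2}{3a}.
$$

The subtracted term in (9) is therefore at most $3ah\,b(a)\le3\kappa\,b(a)$. Since $b(a)\ge B_1(w)$, Lemma 4 gives $\mathcal R_1(w)\ge(1-3\kappa)B_1(w)$.

**Drift at least $w_\star$.** Let $\kappa\in(0,1)$ be arbitrary and take $a=\kappa$. Then $h=0$, so nothing is subtracted in (9). We spend the remaining drift in an orthogonal component.

Let $V'=\ell^2(\mathbb Z)$ with its usual norm and basis $(u_i)$. Set

$$
M'=\rho L,\qquad\theta'_t=\alpha\sum_{i=2}^t(I-\rho L)^{-1}u_i,\qquad\alpha^2=(1-\rho^2)(w-w_\star).
$$

Each increment has squared norm $w-w_\star$. On $V\oplus V'$, recursion (3) acts separately on the two components, with the same $K$. In the second component,

$$
b'_t=\frac\alpha\kappa\sum_{i=2}^tu_i+\frac\rho\kappa(L-I)v'_t.
$$

By induction, $v'_t$ vanishes at all coordinates $j\ge t$. At those coordinates, $(\theta'_t)_j=\alpha\rho^{j-t}(1-\rho^{t-1})/\kappa$. Thus, for every $K$,

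$$
\|e'_t\|^2\ge(1-\rho^{t-1})^2\,\frac{w-w_\star}{\kappa^2}.
$$

The cost of the direct sum is the cost of the first template plus $\sum_t\|e'_t\|^2$. Lemmas 4 and 7 now give

$$
\mathcal R_1(w)\ge b(\kappa)+\frac{w-w_\star}{\kappa^2}=\frac{\sigma^2}{\kappa(2-\kappa)}+\frac w{\kappa^2}\ge B_1(w).
$$

Together with (2), this proves equality. ∎

## C Proof of the improvement below the threshold

**Lemma 8 (Nonnegative averaging weights).** *Let $(p_j)_{j\ge1}$ be a probability distribution with finite mean $m$ and generating function $P$. For $\tau=1$, the learner $x_t=\sum_{j<t}p_jy_{t-j}$ satisfies*

$$
\frac{\mathcal E_T}T\le\sigma^2\|N\|_2^2+\frac{m^2w}{\kappa^2},\qquad N=\frac P{1-\rho P}.
$$

*Proof.* Extend all sequences by zero to nonpositive times. The error $e_t=x_t-\theta_t$ obeys

$$
e_t=\sum_jp_j(M_{t-j}e_{t-j}+\xi_{t-j})-\sum_jp_j(\theta_t-\theta_{t-j}).
$$

In the $\ell^2$ norm over $t\le T$, the last sum has norm at most $m\sqrt{wT}$. Hence $\|\mathbb Ee\|\le\rho\|\mathbb Ee\|+m\sqrt{wT}$, which gives the drift term.

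The centered error is $\sum_{s<t}C_{ts}\xi_s$ for deterministic matrices $C_{ts}$. Since $N=P+\rho PN$, induction gives $\|C_{ts}\|_{\rm op}\le N_{t-s}$. Condition (1) gives the noise term. ∎

*Proof of Theorem 2.* If $w<w_0$, the expression in (2) with $\tau=1$ has positive derivative at $a=\kappa$. Its minimizer therefore has $\eta=a/\kappa<1$. The geometric weights $P(z)=\eta z/(1-(1-\eta)z)$ give $N(z)=\eta z/(1-rz)$ with $r=1-a$. For these weights, the bound in Lemma 8 equals $B_1(w)$.

Replace $P$ by $P-\delta z(1-z)^2$. For small $\delta>0$, the weights stay nonnegative and have the same sum and mean. Using $\langle z/(1-rz),z\varphi(z)\rangle=\varphi(r)$, we obtain

$$
\frac{d}{d\delta}\|N\|_2^2\Big|_{\delta=0}=-\frac{2\eta(1-r)^2}{(1-\rho P(r))^2}<0.
$$

This proves the strict improvement.

For the second claim, let $Q(z)=\alpha z/(1-(1-\alpha)z)$ with $\alpha\in(0,1)$, and take $P=(Q+Q^2)/2$. Then $m=3/(2\alpha)$. With $s=(z^{-1}-1)/\alpha$,

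$$
N=\frac{1+s/2}{s^2+(3+\kappa)s/2+\kappa}.
$$

Substitute $\omega=\alpha u$ in Parseval's identity. The bound $|N|\le|Q|/\kappa$ gives an integrable majorant of order $1/(1+u^2)$. Thus, as $\alpha\to0$,

$$
\frac{\|N\|_2^2}\alpha\to\frac1{2\pi}\int_{-\infty}^{\infty}\frac{1+u^2/4}{(\kappa-u^2)^2+(3+\kappa)^2u^2/4}\,du=\frac{1+\kappa/4}{\kappa(3+\kappa)}.
$$

For small $w$, choose $a=(4w/\nu^2)^{1/3}$ and $\alpha=3a/(2\kappa)$. Lemma 8 gives

$$
\mathcal R_1(w)\le\nu^2a\left[\frac12\Big(1-\frac{\kappa}{12+4\kappa}\Big)+\frac14+o(1)\right].
$$

Since $B_1(w)\sim3\nu^2a/4$ and $12+4\kappa\le16$, the claim follows. ∎

## D Proof of the result for correlated noise

We prove Theorem 3 in three steps. Set

$$
\bar\nu^2=\tau\nu^2,\qquad\omega_0=\Big(\frac{3\pi w}{2\bar\nu^2}\Big)^{1/3},\qquad
R_0=\frac{2\bar\nu^2\omega_0}\pi=c_\star\bar\nu^{4/3}w^{1/3}.
$$

Note that $w/\omega_0^2=R_0/3$. Asymptotic notation refers to $w\to0$ with $\kappa,\sigma,\tau$ fixed, uniformly in $T$, $d$ and the instance.

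### D.1 Lower bound

First consider independent noise of total variance $\tau\sigma^2$, so that $\bar\nu$ replaces $\nu$ in Appendix A. Let $V$ be the complex $L^2$ space of the circle, viewed as a real Hilbert space. Take $M=\rho I$, $\theta_1=0$, and $\theta_t=\bar\nu z^t\sqrt\varphi$ for $t\ge2$, where

$$
\varphi(\omega)=\min\{\ell,(\omega_0^2/\omega^2-1)_+\},\qquad \ell>0.
$$

Since $\bar\nu^2\int|1-z|^2\varphi<w$, the budget in Lemma 4 holds for large $n$.

For $t\ge2$, put $p(z)=1-\sum_{s=2}^{t-1}K_{ts}z^{t-s}$. Round $t$ contributes to $J(K)$ at least

$$
\bar\nu^2\int\big[|p|^2(1+\varphi)-1\big]\ge\bar\nu^2\int\log(1+\varphi).
$$

Here we used $x-1\ge\log x$ and Jensen's formula, which gives $\int\log|p|\ge0$. The right side tends to $R_0$ as $\ell\to\infty$. Lemma 4 therefore gives the lower bound $R_0$ for this auxiliary model, with all matrices equal to $\rho I$.

Now let $\chi=(\tau-1)/(\tau+1)$. Convolve both the targets and the noise of an auxiliary instance with the weights $(1-\chi)\chi^j$, $j\ge0$. These weights have sum $1$, squared sum $1/\tau$, and mean at most $\tau$. The new noise thus has variance at most $\sigma^2$. Young's convolution inequality shows that (1) and the variation budget hold. The old and new target sequences differ by at most $\tau\sqrt{wT}$ in $\ell^2$.

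A learner in the auxiliary model observes $\kappa\theta_t+\xi_t$ after subtracting $\rho x_t$. It can therefore simulate the new instance at arbitrary query points and report the simulated learner's estimates. The triangle inequality gives

$$
\sqrt{\mathcal R_\tau^{\rm free}(w)}\ge\sqrt{R_0}-\tau\sqrt w=(1-o(1))\sqrt{R_0}.
$$

### D.2 Filtering an internal iterate

Let $\psi=\max\{|1-z|,\omega_0\}$ and $\Lambda=\exp\int\log\psi$. Let $H$ be the outer function with boundary modulus $\Lambda/\psi$ and $H(0)=1$. Its coefficients are real by symmetry. Define the strictly causal filter $U=1-(1-z)H$.

Since $\int\log|1-z|=0$, we have $\log\Lambda\sim\omega_0/\pi$. For small $w$, it follows that $|H|\le\Lambda/\omega_0$, $|U|\le3$, and

$$
\|U\|_2^2=\Lambda^2\int\min\Big\{1,\frac{|1-z|^2}{\omega_0^2}\Big\}-1\sim\frac{4\omega_0}{3\pi}.
$$

Let $S_t$ be independent uniform signs, drawn by the learner. Consider a recursion with $u_1=0$ and $\eta\in(0,1]$ of the form

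$$
u_{t+1}=u_t+\eta\big(F_t(u_t)-u_t+\xi_t+S_tv_t\big),\qquad\hat x_t=\sum_{j=1}^{t-1}U_ju_{t-j}. \tag{10}
$$

Here $v_t$ is square integrable and is determined by the noise and the earlier signs. Let $X,Y,Z$ be the averages over $t\le T$ of $\mathbb E\|\hat x_t-\theta_t\|^2$, $\mathbb E\|v_t\|^2$ and $\mathbb E\|u_t-\theta_t\|^2$, respectively. With $a=\eta\kappa$, we claim that

$$
Z\le a\Big(\bar\nu^2+\frac Y{\kappa^2}\Big)+\frac w{a^2},\qquad
X\le\|U\|_2^2\Big(\bar\nu^2+\frac Y{\kappa^2}\Big)+\Big(\frac\Lambda{\omega_0}+\frac3a\Big)^2w. \tag{11}
$$

Indeed, unrolling (10) gives

$$
u_t-\theta_t=\beta_t+\sum_{s<t}C_{ts}(\xi_s+S_sv_s),
$$

where $\beta_t$ and $C_{ts}$ are deterministic, $\|\beta\|_{\ell^2}\le\sqrt{wT}/a$, and $\|C_{ts}\|_{\rm op}\le\eta(1-a)^{t-1-s}$. The geometric sequence on the right has sum $1/\kappa$ and squared sum at most $a/\kappa^2$. By Young's inequality, its convolution with $(|U_j|)$ has squared sum at most $\|U\|_2^2/\kappa^2$.

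Conditional on the entire noise process, the terms $S_sv_s$ are martingale differences. All cross terms involving them therefore vanish. Applying (1) and summing over $t$ gives the variance terms in (11).

Finally, the mean of $\hat x-\theta$ is $U*\beta-H*\nabla\theta$, where $(\nabla\theta)_t=\theta_t-\theta_{t-1}$ and $\theta_0=0$. The bounds on $|U|$ and $|H|$ give the last term in (11).

With free queries, query at $u_t$, use $\eta=1$ and $v_t=0$, and report $\hat x_t$. Then (11) gives $X\le(1+o(1))R_0$. Together with D.1, this proves the claim about $\mathcal R_\tau^{\rm free}$.

### D.3 Querying at the estimate

Set $\delta=\tau^{-1/3}$, $a=\omega_0/\delta$ and $\eta=a/\kappa$. For small $w$, we have $\eta\le1$. With $\hat x_t$ as in (10), play and update by

$$
x_t=\hat x_t+\delta S_t(u_t-\hat x_t),\qquad u_{t+1}=u_t+\eta(1+S_t/\delta)(y_t-x_t).
$$

Since $F_t$ is affine and $S_t^2=1$, this update has the form (10) with

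$$
v_t=\delta^{-1}\big[\xi_t-(I-M_t)(\hat x_t-\theta_t)\big]-\delta(I-M_t)(u_t-\hat x_t).
$$

Using $\|I-M_t\|_{\rm op}\le2$, we obtain

$$
\sqrt Y\le\frac\sigma\delta+\frac2\delta\sqrt X+2\delta\big(\sqrt X+\sqrt Z\big).
$$

By (11), $X+Z\le O(\omega_0)(1+Y)$. Since $Y$ is finite, these two inequalities imply

$$
Y\le(1+o(1))\,\sigma^2/\delta^2=(\delta+o(1))\,\tau\sigma^2.
$$

Substituting this back into (11) gives

$$
X\le\Big[\tfrac23(1+\delta)+\tfrac13(1+3\delta)^2+o(1)\Big]R_0,\qquad Z\le(4+o(1))\frac{R_0}\delta.
$$

The sign $S_t$ is independent of $(u_t,\hat x_t)$. Therefore

$$
\frac{\mathcal E_T}T=X+\frac{\delta^2}T\sum_t\mathbb E\|u_t-\hat x_t\|^2\le X+2\delta^2(X+Z)\le(1+C'\delta+o(1))R_0
$$

for a universal constant $C'$. This completes the proof of Theorem 3. ∎
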